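\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\title{Metric Entropy of Smooth Vector-Valued Function Classes:\\ A Short Proof from the Mean Value Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the entropy bounds of Park and Muandet for smooth functions with values in a Hilbert space. Their main theorem states that the functions on \([0,1]^d\) whose derivatives up to order \(m\) lie in a bounded set of finite Assouad dimension form a class of \(\delta\)-entropy \(O(\delta^{-d/m})\). We obtain it by repeatedly splitting the class, using nothing from calculus but the mean value theorem. No polynomial approximation is involved, and the constants are explicit. A single splitting step gives their other two entropy bounds.
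\end{abstract}

\section{Introduction}\label{Sintro}
Metric entropy is the usual route from the smoothness of a function class to uniform laws of large numbers and rates of estimation. For real-valued functions on \([0,1]^d\) with bounded derivatives up to order \(m\), the \(\delta\)-entropy in the uniform norm is of order \(\delta^{-d/m}\) \citep{kolmogorov1955,kolmogorov1959}. Motivated by learning problems with vector-valued outputs, \citet{park2023} extended the upper bound to functions whose values and derivatives lie in a subset \(B\) of a Hilbert space. Their main theorem retains the rate \(\delta^{-d/m}\) when \(B\) is bounded and homogeneous, and two companion theorems give larger bounds under global entropy conditions on \(B\).

The difficulty in the main theorem is to avoid a factor of \(\log(1/\delta)\), which appears if the derivatives are discretised independently at each point of a grid. The proof of \citet{park2023}, which is the only one for this setting that we are aware of, avoids it by Kolmogorov's method. The grid points are visited in a suitable order, and the derivatives at each point are predicted from a neighbouring point by Taylor polynomials with discretised coefficients. After the prediction error has been estimated, an exchange argument bounds the number of cells of a minimal cover of \(B\) that can lie near the prediction.

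In Section \ref{Ssmooth}, we compare \emph{different functions at the same point}, so that nothing has to be predicted. If a set of functions has uniformly close derivatives, then at each point, the values of each derivative lie in a small ball centred in \(B\). This is exactly the situation to which the definition of homogeneity applies, and it lets us split the set into pieces whose derivatives are closer still on a grid. The mean value theorem spreads this gain from the grid to the whole cube, one order of derivative at a time, and we repeat.

Two ingredients are borrowed. Recording the derivatives of order \(j\) to accuracy \(h^{m-j}\) on a grid of mesh \(h\) goes back to Kolmogorov, and is also used by \citet{park2023}. Refining a cover through geometric scales and summing the costs is a standard device in approximation theory; see \citet{birman1967}, or \citet[Section 3]{cohen2022} for an abstract form. The closest uses of it that we know are for real-valued functions: \citet{gaillard2015} build dyadic nets for H\"older classes on an interval out of Taylor polynomials, and \citet[Appendix B]{hong2026} count Lipschitz functions on a metric space by a multiscale code. Our contribution is to refine all derivatives together, which lets a first-order estimate close the induction for every \(m\) and every homogeneous \(B\).

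\subsection{Preliminaries \& Notations}\label{SSmaths}
Throughout, \(\mathcal{Y}\) is a real Hilbert space, \(d,m\geq1\) are integers, \(\mathcal{X}=[0,1]^d\) and \(U=(0,1)^d\). We write \(\lVert x\rVert_1=\sum_j\lvert x_j\rvert\) for \(x\in\mathbb{R}^d\), and \(\lVert g\rVert_\infty=\sup_{x\in\mathcal{X}}\lVert g(x)\rVert_\mathcal{Y}\) for \(g:\mathcal{X}\to\mathcal{Y}\).

\paragraph{Derivatives and the Mean Value Theorem} Differentiability is meant in the sense of Fr\'echet. For a multi-index \(p\in\mathbb{N}_0^d\), put \([p]=p_1+\dots+p_d\) and \(D^p=\partial_1^{p_1}\cdots\partial_d^{p_d}\). If \(g\) is \(m\)-times differentiable and \([p]<m\), then \(\partial_jD^pg=D^{p+e_j}g\), where \(e_j\) is the \(j^\text{th}\) unit vector.

If \(f:U\to\mathcal{Y}\) is differentiable and \(\lVert\partial_jf\rVert_\mathcal{Y}\leq L\) on \(U\) for every \(j\), then
\[\lVert f(x)-f(z)\rVert_\mathcal{Y}\leq L\lVert x-z\rVert_1\qquad\text{for all }x,z\in U.\tag{MV}\]
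Indeed, for each unit vector \(u\in\mathcal{Y}\), the derivative of \(t\mapsto\langle u,f(z+t(x-z))\rangle_\mathcal{Y}\) on \([0,1]\) is bounded by \(L\lVert x-z\rVert_1\), and the real mean value theorem applies.

\paragraph{Covering Numbers and Dimensions} Let \(E\) be a subset of a normed space, and let \(\mathcal{B}(y,r)\) denote the closed ball with centre \(y\) and radius \(r\). We write \(N(\delta,E,\lVert\cdot\rVert)\) for the least number of balls \(\mathcal{B}(y,\delta)\), \(y\in E\), that cover \(E\), and \(H=\log N\) for the \emph{entropy}. The set \(E\) is \emph{\((M,\tau)\)-homogeneous} if
\[N(r,E\cap\mathcal{B}(y,R),\lVert\cdot\rVert)\leq M(R/r)^\tau\qquad\text{for all }y\in E\text{ and }R>r>0.\]
Having finite \emph{Assouad dimension} means being homogeneous for some \(M\) and \(\tau\). The \emph{upper box-counting dimension} of \(E\) is \(\limsup_{\delta\to0}H(\delta,E,\lVert\cdot\rVert)/\log(1/\delta)\).

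\section{Entropy of Smooth Vector-Valued Function Classes}\label{Ssmooth}
For \(B\subset\mathcal{Y}\), let \(\mathcal{G}^m_B\) be the class of \(m\)-times differentiable functions \(g:\mathcal{X}\to\mathcal{Y}\) such that \(D^pg\) takes its values in \(B\) whenever \([p]\leq m\); we assume that it is not empty. We use derivatives only on \(U\), together with the continuity of \(g\) on \(\mathcal{X}\), so the convention for derivatives on the boundary is immaterial. In each result below, \(B\) is totally bounded. We fix \(K_B>0\) with \(B\subset\mathcal{B}(0,K_B)\), and set
\[C=(2md)^d(2K_B)^{\frac{d}{m}}.\]
The following are Theorems 3.1, 3.2 and 3.3 of \citet{park2023}, with explicit constants.

\begin{theorem}\label{Tassouad}
Suppose that \(B\) is totally bounded and \((M,\tau_\textnormal{asd})\)-homogeneous. Then for all \(0<\delta<2K_B\),
\[H\left(\delta,\mathcal{G}^m_B,\lVert\cdot\rVert_\infty\right)\leq2C\log\left(M2^{(m+2)\tau_\textnormal{asd}}\right)\delta^{-\frac{d}{m}}.\]
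\end{theorem}
As in the original result, the constant depends only on \(K_B\), \(m\), \(d\), \(M\) and \(\tau_\textnormal{asd}\), and it grows linearly in \(\tau_\textnormal{asd}\).

\begin{theorem}\label{Tbox}
Suppose that \(B\) has upper box-counting dimension \(\tau_\textnormal{box}<\infty\). Then for all sufficiently small \(\delta>0\),
\[H\left(\delta,\mathcal{G}^m_B,\lVert\cdot\rVert_\infty\right)\leq2C(\tau_\textnormal{box}+1)\,\delta^{-\frac{d}{m}}\log\left(\frac{1}{\delta}\right).\]
\end{theorem}

\begin{theorem}\label{Texp}
Suppose that \(H(\epsilon,B,\lVert\cdot\rVert_\mathcal{Y})\leq M\epsilon^{-\tau_\textnormal{exp}}\) for all \(\epsilon>0\), where \(M,\tau_\textnormal{exp}>0\). Then for all \(0<\delta<2K_B\),
\[H\left(\delta,\mathcal{G}^m_B,\lVert\cdot\rVert_\infty\right)\leq CM2^{(m+2)\tau_\textnormal{exp}}\,\delta^{-\left(\frac{d}{m}+\tau_\textnormal{exp}\right)}.\]
\end{theorem}

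\subsection{An Example}\label{SSexample}
The classical real-valued bound is not used in the proofs, and comes out as a special case.
\begin{example}
Let \(B=\mathcal{B}(0,K_B)\) in \(\mathcal{Y}=\mathbb{R}^{d_\mathcal{Y}}\). By comparing volumes, an \(r\)-separated subset of a ball of radius \(R>r\) has at most \((3R/r)^{d_\mathcal{Y}}\) points, so \(B\) is \((3^{d_\mathcal{Y}},d_\mathcal{Y})\)-homogeneous. Theorem \ref{Tassouad} bounds the entropy by \(2Cd_\mathcal{Y}\log(3\cdot2^{m+2})\,\delta^{-d/m}\). The case \(d_\mathcal{Y}=1\) is Kolmogorov's upper bound.
\end{example}

\subsection{Proofs of the Main Results}\label{SSproofs}
All three theorems rest on one lemma. For an integer \(n\geq1\), put \(r_p(n)=2K_Bn^{[p]-m}\), and call a set \(\mathcal{F}\subset\mathcal{G}^m_B\) \emph{\(n\)-fine} if, for all \(g_1,g_2\in\mathcal{F}\) and \([p]\leq m\),
\[\lVert D^p(g_1-g_2)(x)\rVert_\mathcal{Y}\leq r_p(n)\qquad\text{for all }x\in U.\tag{*}\]
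Divide \(\mathcal{X}\) into \((dn)^d\) cubes of side \(\frac{1}{dn}\), and let \(Z_n\subset U\) be the set of their centres. For every \(x\in U\), some \(z\in Z_n\) satisfies \(\lVert x-z\rVert_1\leq\frac{1}{2n}\).

\begin{lemma}[Splitting]\label{Lsplit}
Let \(\mathcal{F}\subset\mathcal{G}^m_B\) and \(A\geq1\). Suppose that, for each \(z\in Z_n\) and \([p]<m\), the set \(\{D^pg(z):g\in\mathcal{F}\}\) is covered by at most \(A\) balls in \(\mathcal{Y}\) of radius \(\frac14r_p(n)\). Then \(\mathcal{F}\) splits into at most \(A^{(mdn)^d}\) non-empty \(n\)-fine sets.
\end{lemma}
\begin{proof}
Label each \(g\in\mathcal{F}\) by choosing, for every pair \((z,p)\), one of the given balls that contains \(D^pg(z)\). There are at most \((dn)^dm^d\) pairs, and hence at most \(A^{(mdn)^d}\) labels.

Let \(g_1,g_2\) have the same label, and put \(f=g_1-g_2\). We prove (*) by downward induction on \([p]\). For \([p]=m\), it holds because \(r_p(n)=2K_B\). For \([p]<m\), the induction hypothesis bounds each \(\partial_jD^pf\) in norm by \(r_{p+e_j}(n)=nr_p(n)\). Given \(x\in U\), take \(z\in Z_n\) with \(\lVert x-z\rVert_1\leq\frac{1}{2n}\). Then (MV) and the common label give
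\[\lVert D^pf(x)\rVert_\mathcal{Y}\leq\lVert D^pf(z)\rVert_\mathcal{Y}+\frac{nr_p(n)}{2n}\leq\frac{r_p(n)}{2}+\frac{r_p(n)}{2}=r_p(n).\qedhere\]
\end{proof}

Now fix \(0<\delta<2K_B\), and let \(k\geq1\) be the integer with \(2^{-m}\delta<2K_B2^{-km}\leq\delta\). The first inequality gives
\[(md2^k)^d\leq C\delta^{-\frac{d}{m}}.\tag{\(\dagger\)}\]
By the second, together with (*) for \(p=0\) and continuity, a \(2^k\)-fine set has diameter at most \(\delta\) in \(\lVert\cdot\rVert_\infty\). So once \(\mathcal{G}^m_B\) is split into \(2^k\)-fine sets, picking one function from each gives a \(\delta\)-cover.

\begin{proof}[Proof of Theorem \ref{Tassouad}]
Put \(A=M2^{(m+2)\tau_\text{asd}}\). Let \(\mathcal{F}\) be \(n\)-fine, and pick \(g_0\in\mathcal{F}\). Since \(r_p(n)\leq2^mr_p(2n)\), we have, for \(z\in Z_{2n}\) and \([p]<m\),
\[\{D^pg(z):g\in\mathcal{F}\}\subset B\cap\mathcal{B}\left(D^pg_0(z),2^mr_p(2n)\right).\]
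The centre \(D^pg_0(z)\) lies in \(B\), so by homogeneity, at most \(A\) balls of radius \(\frac14r_p(2n)\) cover this set. By Lemma \ref{Lsplit}, every \(n\)-fine set therefore splits into at most \(A^{(2mdn)^d}\) sets that are \(2n\)-fine.

The whole class \(\mathcal{G}^m_B\) is \(1\)-fine, because \(r_p(1)=2K_B\). Splitting \(k\) times and using (\(\dagger\)), we obtain
\[H\left(\delta,\mathcal{G}^m_B,\lVert\cdot\rVert_\infty\right)\leq\sum_{i=1}^k(md2^i)^d\log A\leq2(md2^k)^d\log A\leq2C\delta^{-\frac{d}{m}}\log A.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{Tbox} and \ref{Texp}]
For every \(p\), we have \(\frac14r_p(2^k)\geq\frac14\cdot2K_B2^{-km}>2^{-m-2}\delta\). Hence Lemma \ref{Lsplit} applies to \(\mathcal{F}=\mathcal{G}^m_B\), with \(n=2^k\) and \(A=N(2^{-m-2}\delta,B,\lVert\cdot\rVert_\mathcal{Y})\). By (\(\dagger\)),
\[H\left(\delta,\mathcal{G}^m_B,\lVert\cdot\rVert_\infty\right)\leq C\delta^{-\frac{d}{m}}H\left(2^{-m-2}\delta,B,\lVert\cdot\rVert_\mathcal{Y}\right).\]
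In Theorem \ref{Tbox}, the last factor is at most \((\tau_\text{box}+1)\log(2^{m+2}/\delta)\leq2(\tau_\text{box}+1)\log(1/\delta)\) for small \(\delta\). In Theorem \ref{Texp}, it is at most \(M2^{(m+2)\tau_\text{exp}}\delta^{-\tau_\text{exp}}\).
\end{proof}

\section{Discussion \& Future Directions}\label{Sdiscussion}
We derived the three entropy bounds of \citet{park2023} from one splitting lemma, and several steps of the earlier proof have no counterpart here. Taylor's theorem and the multi-index estimates of the approximation and prediction errors are not needed, because (*) at one order is precisely the Lipschitz bound required at the order below. The grid is never ordered and has no first point to be counted separately, because the information at each point comes from the previous scale. The exchange argument is not needed either, because each small ball is covered afresh, so we never ask how many cells of a fixed cover of \(B\) it meets.

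The proof also gives slightly more than was stated. The inner product enters only in (MV), where it can be replaced by a linear functional of norm one, so by the Hahn--Banach theorem, the results hold for any real Banach space \(\mathcal{Y}\). The cube can be replaced by any compact convex \(\mathcal{X}\subset[0,1]^d\) with non-empty interior \(U\). One forms \(Z_n\) by taking a point of \(U\) from each grid cube of side \(\frac{1}{2dn}\) that meets \(U\), which multiplies \(C\) by \(2^d\). Some condition on the domain is necessary, although \citet{park2023} remark in the February 2022 version that any compact set will do. If \(\mathcal{X}\subset\mathbb{R}\) consists of \(0\) and the intervals \([4^{-i},2\cdot4^{-i}]\), \(i\geq1\), then the indicators of these intervals all belong to \(\mathcal{G}^m_{[0,1]}\) and are at mutual distance \(1\).

We made no attempt to optimise the constants, and their sharp dependence on \(m\) and \(d\) would be of interest. It would also be natural to try the same splitting on infinite-dimensional input spaces, where the grid and the finite list of partial derivatives would both need substitutes.

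\begin{thebibliography}{9}

\bibitem[Birman and Solomyak(1967)]{birman1967}
M.~Sh. Birman and M.~Z. Solomyak.
Piecewise-polynomial approximations of functions of the classes \(W^\alpha_p\).
\emph{Matematicheskii Sbornik}, 73(3):331--355, 1967.

\bibitem[Cohen et~al.(2022)]{cohen2022}
A.~Cohen, R.~DeVore, G.~Petrova and P.~Wojtaszczyk.
Optimal stable nonlinear approximation.
\emph{Foundations of Computational Mathematics}, 22:607--648, 2022. arXiv:2009.09907.

\bibitem[Gaillard and Gerchinovitz(2015)]{gaillard2015}
P.~Gaillard and S.~Gerchinovitz.
A chaining algorithm for online nonparametric regression.
In \emph{Conference on Learning Theory}, 2015. arXiv:1502.07697.

\bibitem[Hong et~al.(2026)]{hong2026}
R.~Hong, H.~Ghoukasian and A.~Kratsios.
A maximally-stable Lipschitz regression formula from noisy samples on metric spaces with a ReLU-MLP realization on \(\mathbb{R}^d\).
arXiv:2609.03129, 2026. Also titled \emph{A closed-form formula for consistent Lipschitz regression on metric spaces with sparse neural network realizations}.

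\bibitem[Kolmogorov(1955)]{kolmogorov1955}
A.~N. Kolmogorov.
Bounds for the minimal number of elements of an \(\varepsilon\)-net in various classes of functions and their applications to the question of representability of functions of several variables by superpositions of functions of fewer variables.
\emph{Uspekhi Matematicheskikh Nauk}, 10(1):192--194, 1955.

\bibitem[Kolmogorov and Tikhomirov(1959)]{kolmogorov1959}
A.~N. Kolmogorov and V.~M. Tikhomirov.
\(\varepsilon\)-entropy and \(\varepsilon\)-capacity of sets in function spaces.
\emph{Uspekhi Matematicheskikh Nauk}, 14(2):3--86, 1959.

\bibitem[Park and Muandet(2023)]{park2023}
J.~Park and K.~Muandet.
Towards empirical process theory for vector-valued functions: Metric entropy of smooth function classes.
In \emph{Algorithmic Learning Theory}, PMLR 201:1216--1260, 2023. Theorem numbers refer to the February 2022 version, arXiv:2202.04415.

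\end{thebibliography}
\end{document}
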